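# Every k-th Step: Inverse soft-Q Learning Is Optimal for Imitation from Subsampled Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse soft-Q learning (IQ-Learn) is described as dynamics-aware, yet recent theory suggests that offline it does no more than behavioral cloning. We revisit this in light of a detail of its original benchmark: the demonstrations keep only every $k$-th transition, so the logged next states are no longer redundant. We determine what these states are worth. Consider $n$ demonstrations of an arbitrary expert, unknown deterministic dynamics, effective horizon $H$, and a $d$-dimensional class containing the value functions of its softmax policies. Up to logarithms, the IQ-Learn policy has error $\sqrt{d/n}+\min(k,H)\,d/n$, which is minimax optimal. Every learner that ignores initial states, behavioral cloning included, has worst-case error of order at least $\sqrt{\min(k,H)\,d/n}$. Thus, at high accuracy, an initial state and one transition are worth as much as a whole trajectory. For independent transitions we also find the optimal tabular rate at every level of transition noise, and show that IQ-Learn is asymptotically efficient.

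## 1 Introduction

Offline imitation learning (IL) asks for a good policy given only a log of expert behavior. Behavioral cloning (BC) fits the logged actions. IQ-Learn, introduced by Garg et al. [1], maximizes a concave function of a single $Q$-function. Besides actions, this function involves initial states and a regularized implicit reward $Q(s,a)-\gamma V(s')$ at each logged next state $s'$.

Later work has questioned whether these terms help. BC is minimax optimal in standard offline models [2, 3, 4]. With complete trajectories and no reward penalty, IQ-Learn essentially returns the BC policy [5]. Moulin et al. [6] saw no clear way to bound the performance of the IQ-Learn policy, and designed a different algorithm, SPOIL.

In a complete trajectory, $s'$ merely repeats the state of the next record. However, the offline experiments of [1, Appendix D] keep only every 20th or every 5th step. We ask: *how much information do the next states carry after subsampling, and does IQ-Learn extract all of it?*

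A fork shows what is at stake. The expert's first action sends it to one of two absorbing states. Only about $n/k$ demonstrations retain that decision, so BC estimates its probability to within $\sqrt{k/n}$. Yet all $n$ demonstrations show its consequence, and a few retained transitions reveal which action leads where. Error $1/\sqrt n$ is therefore possible. We show that IQ-Learn makes this inference in general, without a model of the dynamics or of the expert.

Our contributions are:

- **An optimal rate.** Under deterministic dynamics, IQ-Learn reaches accuracy $\varepsilon$ from $\tilde O(d/\varepsilon^2+\min(k,H)\,d/\varepsilon)$ demonstrations. To our knowledge this is the first finite-sample performance guarantee for its single-$Q$ objective.
- **Adaptation to noise.** With transition noise $\sigma^2\le H^2$, it needs $\tilde O((1+\sigma^2)d/\varepsilon^2+Hd/\varepsilon)$ independent transitions and initial states. Under the same structural assumption, the bound of [6] is $\tilde O(H^2d/\varepsilon^2)$ state-action pairs.
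- **Efficiency.** In tabular MDPs with full expert coverage, IQ-Learn has the optimal asymptotic variance. BC has it only when actions do not affect transitions.
- **Lower bounds.** We prove matching lower bounds for deterministic dynamics, and for independent transitions in tabular MDPs. The gain requires both next states and initial states.

**Table 1.** Worst-case error under unknown deterministic dynamics, up to logarithms and truncation at 1. Here $\kappa\asymp\min(k,H)$, and $k=\infty$ means independent transitions.

| Learner | Stride | Error | Source |
|---|---|---|---|
| SPOIL (in expectation, fixed reward) | $\infty$ | $\lesssim H\sqrt{d/n}$ | [6] |
| Any learner without next states | $\infty$ | $\gtrsim\sqrt{Hd/n}$ | Theorem 7.1 |
| Any learner without initial states | any | $\gtrsim\sqrt{\kappa d/n}$ | Theorem 7.1 |
| Any learner | any | $\gtrsim\sqrt{d/n}+\kappa d/n$ | Theorem 7.1 |
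| **IQ-Learn** | any | $\lesssim\sqrt{d/n}+\kappa d/n$ | Theorem 4.1 |

## 2 Background

**Preliminaries.** The MDP has a finite but arbitrarily large state space $\mathcal S$ and a finite action space $\mathcal A$ with $|\mathcal A|\ge2$. Its dynamics are $P$, its initial law is $p_0$, and its discount is $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. We write $\langle\nu,f\rangle$ for integration and $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$.

A policy $\pi$ has normalized occupancy measure $\rho_\pi$. Its unregularized value functions for a reward $r$ are $Q_r^\pi$ and $V_r^\pi$.

The expert may be stochastic and history dependent. Its transitions are $z_t=(s_t,a_t,s_{t+1})$. Their discounted law is
$$\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(z_t),\qquad \mu(s,a,s')=\rho_E(s,a)P(s'|s,a).$$
The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.

**Subsampled demonstrations.** Fix a stride $k\in\{1,2,\dots,\infty\}$ and set $\kappa=(1-\gamma^k)H$. Then
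$$(1-1/e)\min(k,H)\le\kappa\le\min(k,H).$$
Independently of the trajectory, draw an offset $U$ with $\Pr(U=u)=\gamma^u/\kappa$ for $0\le u<k$. This is nearly uniform when $k\ll H$. A demonstration consists of $s_0$ and the transitions $z_U,z_{U+k},\dots$, which we record as the probability measure
$$\nu=(1-\gamma^k)\sum_{j\ge0}\gamma^{jk}\delta_{z_{U+jk}}.$$
Averaging over the offset gives
$$\bar\nu:=\mathbb E[\nu\mid\text{trajectory}]=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{z_t},\qquad \mathbb E\nu=\mu. \tag{1}$$
For $k=1$ the trajectory is complete. For $k=\infty$ we set $\nu=\delta_{z_U}$, a single draw from $\mu$.

The learner receives $n$ independent demonstrations $(s_0^i,\nu_i)$ and has no other access to the MDP. Let $\hat\mu=\frac1n\sum_i\nu_i$ and $\hat p_0=\frac1n\sum_i\delta_{s_0^i}$.

**Value classes.** Let $\mathcal Q$ be a compact, convex, symmetric set of functions $\mathcal S\times\mathcal A\to[-1,1]$ whose span has dimension $d\ge1$. A reward $r:\mathcal S\times\mathcal A\to[0,1]$ is *realizable* if $Q^\pi_r\in H\mathcal Q$ whenever $\pi$ is the softmax of a function in that span. This is the linear $Q^\pi$-realizability of [6]. We measure error by
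$$\mathrm{Gap}(\pi)=\sup_{r\text{ realizable}}|\langle\rho_E-\rho_\pi,r\rangle|.$$
In the *tabular* case $\mathcal Q=[-1,1]^{\mathcal S\times\mathcal A}$, every reward is realizable and $\mathrm{Gap}(\pi)=\mathrm{TV}(\rho_E,\rho_\pi)$.

**Inverse soft-Q learning.** For a temperature $\tau>0$, define
$$V_Q^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}[Q(s,a)-\tau\log\pi(a|s)],\qquad \pi_Q(a|s)\propto e^{Q(s,a)/\tau}.$$
Write $V^*_Q=V_Q^{\pi_Q}=\tau\log\sum_ae^{Q(\cdot,a)/\tau}$. For a concave, nondecreasing, Lipschitz $\phi$, let
$$\mathcal J(\pi,Q)=\big\langle\hat\mu,\ \phi\big(Q(s,a)-\gamma V_Q^\pi(s')\big)\big\rangle-(1-\gamma)\langle\hat p_0,V_Q^\pi\rangle .$$
Given a compact convex class $\Omega$, IQ-Learn computes
$$\hat Q\in\arg\max_{Q\in\Omega}\mathcal J^*(Q),\qquad \mathcal J^*(Q)=\mathcal J(\pi_Q,Q), \tag{2}$$
and returns $\hat\pi=\pi_{\hat Q}$. This is Eq. 9 of [1], with the logged next state in place of the expectation over $P$. The objective is concave [1, Proposition 3.6].

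Throughout, we take
$$\tau=\frac1{n\log|\mathcal A|},\qquad L=d\log(nH|\mathcal A|)+\log\frac1\delta .$$
The entropy term in $V_Q^\pi$ then lies in $[0,1/n]$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\phi$ unless stated otherwise.

## 3 The Objective Value as a Certificate

Our analysis reads the optimal value $\mathcal J^*(\hat Q)$ as a bound on the error of $\hat\pi$. It rests on three lemmas, proved in Appendix A.

First, although (2) has no adversary, its solution withstands every critic.

**Lemma 3.1.** *For every $Q\in\Omega$, we have $\mathcal J(\hat\pi,Q)\le\mathcal J^*(\hat Q)$.*

Second, the optimal value can be bounded without reference to the expert's actions. For $V:\mathcal S\to\mathbb R$, put
$$D_V(s,a,s')=V(s)-\gamma V(s'),\qquad X_i(V)=\langle\nu_i,\phi(D_V)\rangle-(1-\gamma)V(s_0^i).$$

**Lemma 3.2.** *On every trajectory, $\langle\bar\nu,D_V\rangle=(1-\gamma)V(s_0)$. Moreover, $\mathcal J^*(Q)\le\frac1n\sum_iX_i(V_Q^*)$.*

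For the regularizers below, $\phi(x)\le x$. Hence $X_i$ has nonpositive mean, and only sampling noise can make $\mathcal J^*$ positive.

Third, a suitable critic measures the performance gap. Define
$$R_q^\pi(s,a,s')=q(s,a)-\gamma q(s',\pi),\qquad G(\pi,q)=\mathbb E_{\rho_E}[q(s,a)-q(s,\pi)].$$

**Lemma 3.3.** *We have $G(\pi,q)=\langle\mu,R_q^\pi\rangle-(1-\gamma)\langle p_0,q(\cdot,\pi)\rangle$. If $q=Q_r^\pi+u$ for a function $u$ of the state, then $G(\pi,q)=\langle\rho_E-\rho_\pi,r\rangle$.*

The two expressions for $G$ agree in the population, but their sample versions behave very differently. For $q=Q^\pi_r$, the advantage $q(s,a)-q(s,\pi)$ can have size $H$. Under deterministic dynamics, $R_q^\pi$ equals $r\in[0,1]$. The regularizer charges each critic for the size of $R^\pi_q$. It therefore suppresses critics that could fit the noise, while charging little to those that measure the gap.

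## 4 Guarantees

### 4.1 Choice of Statistical Distances

We use two kinds of regularizer. The first is
$$\phi_{\rm TV}(x)=\min\{1,\ x,\ 2x+1\}=\min_{0\le t\le2}\{tx+|t-1|\}.$$
It corresponds to total variation with the density ratio capped at 2.

We call $\phi$ *smooth* if, on $[-3,3]$, it is $C^2$ and nondecreasing, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''<0$. After normalization, this covers:

- $\chi^2$, with $\phi(x)=x-x^2/8$;
- reverse KL, with $\phi(x)=1-e^{-x}$;
- squared Hellinger, with $\phi(x)=x/(1+x/4)$;
- Jensen–Shannon, with $\phi(x)=5\log(2-e^{-x/5})$.

We pair smooth $\phi$ with $\Omega=\mathcal Q$, so all its arguments lie in $[-3,3]$.

### 4.2 Deterministic dynamics

**Theorem 4.1.** *Let $P$ be deterministic, $\phi=\phi_{\rm TV}$ and $\Omega=H\mathcal Q$. For every expert, initial law and stride, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\lesssim\sqrt{\frac Ln}+\frac{\kappa L}{n}.$$

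For a fixed stride, the horizon enters only through a logarithm. Once $n\ge\kappa^2L$, the rate is the same as for complete trajectories. The proofs for this subsection and the next are in Appendix B.

### 4.3 Stochastic dynamics

The next result needs no realizability assumption.

**Theorem 4.2.** *Let $\phi$ be smooth and $\Omega=\mathcal Q$. For every MDP, expert and stride, with probability at least $1-\delta$, all $q\in H\mathcal Q$ satisfy*
$$|G(\hat\pi,q)|\lesssim\big(1+\|R_q^{\hat\pi}\|_\mu\big)\sqrt{\frac Ln}+\frac{HL}{n}.$$

Define the transition noise by
$$\sigma^2=\sup_{\pi,r}\ \mathbb E_{(s,a)\sim\rho_E}\operatorname{Var}_{s'\sim P(\cdot|s,a)}V_r^\pi(s'),$$
where $\pi$ ranges over stationary policies and $r$ over realizable rewards.

**Corollary 4.3.** *On the same event,*
$$\mathrm{Gap}(\hat\pi)\lesssim\sqrt{\frac{(1+\sigma^2)L}{n}}+\frac{HL}{n}.$$
*In the tabular case, $\sigma^2$ may be replaced by $\min(\sigma^2,H)$.*

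The algorithm does not need to know $\sigma$. Section 7 shows that the tabular bound is optimal for every $\sigma$ when $k\ge H$.

### 4.4 Asymptotic efficiency

The advantage over BC is not confined to worst-case instances. Let $\mathcal D=\{D_u:u\in\mathbb R^{\mathcal S}\}$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal D^\perp$. Write $A_r=Q_r^{\pi_E}-V_r^{\pi_E}$.

**Theorem 4.4.** *Fix a tabular MDP and a stationary expert $\pi_E$ with $\rho_E>0$ everywhere. Suppose the learner knows $p_0$ and observes $n$ independent transitions from $\mu$. Run (2) with smooth $\phi$, $\Omega=\mathcal Q$ and $\hat p_0=p_0$. As $n\to\infty$:*

1. *With probability tending to one, $\hat\pi$ is weighted BC, with weights $w=\phi'(\hat Q(s,a)-\gamma V^*_{\hat Q}(s'))$. The weighted sample satisfies the Bellman flow equations exactly.*
2. *$\hat\pi$ is an asymptotically efficient estimator of $\pi_E$ when $P$ is unknown, even if the support of $P$ is known.*
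3. *For every reward, $\sqrt n\,\langle\rho_{\hat\pi}-\rho_E,r\rangle\Rightarrow\mathcal N(0,\|\Pi A_r\|_\mu^2)$. For BC the limiting variance is $\|A_r\|_\mu^2$. The two agree for all $r$ if and only if $P(\cdot|s,a)$ does not depend on $a$.*

The proof is in Appendix C. Under deterministic dynamics $A_r-r\in\mathcal D$, and $\mathcal D$ contains the constants. The limiting variance of IQ-Learn is then at most $\operatorname{Var}_{\rho_E}(r)\le1/4$. On the fork, with a uniform expert and reward 1 on one branch, that of BC is $\gamma^2H/4$.

Placing a sampled $s'$ inside $\phi$ gives a biased estimate of the population objective of [1]. Theorem 4.4 shows that this double-sampling bias costs nothing to first order.

## 5 Practical Algorithm

**Algorithm 1: IQ-Learn from subsampled demonstrations**

1. Keep each initial state. Give the $j$-th retained transition, $j=0,1,\dots$, the weight $(1-\gamma^k)\gamma^{jk}$.
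2. Maximize (2) using $(\phi_{\rm TV},H\mathcal Q)$ for deterministic dynamics, or $(x-x^2/8,\ \mathcal Q)$ in general.
3. Return the softmax policy $\pi_{\hat Q}$.

**Accuracy of optimization.** Step 2 is a convex program in $d$ variables. Theorems 4.1 and 4.2 remain valid if it is solved to additive accuracy $\tau/(nH)^2$ (Appendix A). In particular, one may discard the terms with $jk>CH\log(nH|\mathcal A|)$.

**The initial-state term.** For offline training, [1, Section 5.1] replaces $(1-\gamma)\langle p_0,V\rangle$ by $\langle\hat\mu,D_V\rangle$. The replacement is unbiased, but the resulting learner ignores initial states. By Theorem 7.1(b), it forfeits the worst-case gain for every choice of divergence and temperature. Our guarantees concern the objective before this replacement.

## 6 Related Work

**Offline IL.** Minimax analyses of BC appear in [2, 3, 4]. The $\kappa d/n$ part of our lower bound adapts the missing-mass argument of [2, 3]. The $1/n$ rates of [2] for stochastic experts concern the expected signed gap for one fixed reward, where errors can cancel. We control the gap for all realizable rewards at once.

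Li et al. [7] relate offline ValueDICE [8] to BC, and observe that subsampling changes the empirical comparison between methods. Xu et al. [5] reduce IQ-Learn to BC for linear $\phi$ and complete trajectories. This is consistent with our results, since the separation disappears at $k=1$. Agrawal et al. [9] report empirical gains from adding a Markov balance condition to BC.

**Value-based IL.** The closest guarantee is that of SPOIL [6], which uses the sample version of $\mathbb E_{\rho_E}[q(s,a)-q(s,\pi)]$. Swamy et al. [10] distinguish such $Q$-moments from reward moments, which are smaller but whose matching ordinarily requires interaction. Realizability of the expert's value function alone does not suffice offline [11]. Zhou et al. [12] use a quadratic reward penalty to absorb sampling error, as we do in Theorem 4.2. Their algorithm is online, and they bound a regularized duality gap.

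**Statistical tools.** Lemma 3.1 is a Danskin-type argument, and Lemma 3.3 is the performance difference lemma. The telescoping identity is used in [1, 8]. Absorbing fluctuations in a negative quadratic term is the offset method [13], and the total-variance calculation follows [14]. Theorem 4.4 identifies IQ-Learn asymptotically with generalized empirical likelihood, whose efficiency under moment constraints is classical [15, 16]. That method has also been applied to off-policy evaluation [17].

## 7 Lower Bounds

We now compare IQ-Learn with all other learners. These may see the offsets and may return history-dependent policies.

**Theorem 7.1.** *Let $K\ge1$, and consider tabular MDPs with $3K$ states and two actions, so that $d=6K$. In each setting below, every learner has an instance on which $\mathbb E\,\mathrm{Gap}\ge c\min(1,B)$, where $c>0$ is universal.*

- *(a) The dynamics are deterministic, and the learner gets the demonstrations and $p_0$. Then $B=\sqrt{d/n}+\kappa d/n$.*
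- *(b) The dynamics are deterministic, and the learner gets only the retained transitions. Then $B=\sqrt{\kappa d/n}$.*
- *(c) The dynamics are deterministic, $k=\infty$, and the learner gets $p_0$ and the demonstrations with next states removed. Then $B=\sqrt{Hd/n}$.*
- *(d) The transition noise is at most $\sigma^2\le H$, and the learner gets the demonstrations and $p_0$. Then $B=\sqrt{\kappa\sigma^2d/(Hn)}$.*

The proof is in Appendix D. Part (a) matches Theorem 4.1 up to logarithms. Parts (b) and (c) show that dropping either kind of side information multiplies the number of demonstrations needed for small error $\varepsilon$ by at least $\min(\kappa,1/\varepsilon)$, up to logarithms.

For $k\ge H$, parts (a) and (d) together with Corollary 4.3 determine the tabular minimax rate:
$$\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac{(1+\min(\sigma^2,H))\,d}{n}}+\frac{Hd}{n}\right\}\right).$$
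IQ-Learn with the $\chi^2$ divergence attains it for all $\sigma$ simultaneously.

## 8 Discussion and Outlook

Offline dynamics-awareness has a precise statistical value. It lets the learner estimate the frequency of a decision from the frequency of its consequences. This saves up to a factor $\min(k,H)$ in demonstrations, and the saving fades as the transitions become noisy.

Our results have limits. The separations use stochastic experts, as in the maximum entropy model. The upper bounds need a convex class and a small temperature. They do not explain the offline scores reported in [1], which use neural networks and the replacement described in Section 5. For stochastic dynamics with $k\ll H$, our upper and lower bounds do not match. A penalty on whole demonstrations may be needed to close that gap.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.1.** We allow $\hat Q$ to be within $\zeta\ge0$ of optimal. Let $\phi$ be $\ell$-Lipschitz, and let the functions in $\Omega$ be bounded by $M$. Put $\Delta=Q-\hat Q$ and $Q_t=\hat Q+t\Delta$ for $0<t\le1$. By Jensen's inequality and Hoeffding's lemma,
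$$0\le V^*_{Q_t}(s)-V^{\hat\pi}_{Q_t}(s)=\tau\log\mathbb E_{a\sim\hat\pi(\cdot|s)}e^{t(\Delta(s,a)-\Delta(s,\hat\pi))/\tau}\le\frac{2M^2t^2}{\tau}.$$
Hence $\mathcal J^*(Q_t)\ge\mathcal J(\hat\pi,Q_t)-2(\ell+1)M^2t^2/\tau$. Since $\mathcal J(\hat\pi,\cdot)$ is concave,
$$\mathcal J^*(\hat Q)+\zeta\ge(1-t)\mathcal J^*(\hat Q)+t\mathcal J(\hat\pi,Q)-2(\ell+1)M^2t^2/\tau.$$
Rearranging,
$$\mathcal J(\hat\pi,Q)\le\mathcal J^*(\hat Q)+\zeta/t+2(\ell+1)M^2t/\tau.$$
For $\zeta=0$, let $t\to0$. ∎

If $\zeta=O(\tau/(nH)^2)$ and $M\le H$, the choice $t=\tau/(nH^2)$ leaves an error $O(1/n)$. Appendix B uses the optimality of $\hat Q$ only through this lemma, which justifies the claim in Section 5.

**Proof of Lemma 3.2.** The sum $\sum_t\gamma^t(V(s_t)-\gamma V(s_{t+1}))$ telescopes to $V(s_0)$, so (1) gives the identity. Since $Q(s,a)\le V_Q^*(s)$, we have $Q(s,a)-\gamma V^*_Q(s')\le D_{V_Q^*}(s,a,s')$. Monotonicity of $\phi$ gives the inequality. ∎

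**Proof of Lemma 3.3.** With $V=q(\cdot,\pi)$, we have $R_q^\pi=q-V(s)+D_V$. Lemma 3.2 gives $\langle\mu,D_V\rangle=(1-\gamma)\langle p_0,V\rangle$, which proves the first claim.

Adding a function of the state does not change $G$. For $q=Q_r^\pi$, the Bellman equation gives $\mathbb E[R_q^\pi\mid s,a]=r(s,a)$. Also $(1-\gamma)\langle p_0,V_r^\pi\rangle=\langle\rho_\pi,r\rangle$. The second claim follows. ∎

## Appendix B: Finite-sample guarantees

### B.1 Concentration and covering

We use the inequalities of Hoeffding and Bernstein, and the following Chernoff bound. If $Y_i\in[0,b]$ are independent, then with probability at least $1-e^{-x}$,
$$\sum_i(\mathbb EY_i-2Y_i)\le2bx. \tag{3}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\mathbb E\exp((\mathbb EY_i-2Y_i)/(2b))\le1$. Markov's inequality gives (3).

The volume bound for symmetric convex bodies shows that $\Omega\in\{\mathcal Q,H\mathcal Q\}$ has a sup-norm net of radius $\tau/(nH)$ and log-cardinality $O(d\log(nH|\mathcal A|))$. We also have
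$$\|V_Q^*-V_{Q'}^*\|_\infty\le\|Q-Q'\|_\infty,\qquad\|\pi_Q(\cdot|s)-\pi_{Q'}(\cdot|s)\|_1\le\|Q-Q'\|_\infty/\tau.$$
So moving $q,Q\in\Omega$ to net points changes $q$, $V_Q^*$, $q(\cdot,\pi_Q)$ and $R_q^{\pi_Q}$ by $O(1/n)$ in sup-norm.

Every quantity to which we apply concentration below is $O(1)$-Lipschitz in these functions. A bound that holds for fixed $(q,Q)$ with failure probability $O(e^{-x})$ therefore holds on all of $\Omega^2$ with probability at least $1-\delta/2$, with $x=CL$ and an extra error $O(1/n)$. We call this step *covering*.

### B.2 Proof of Theorem 4.1

**Step 1: the optimal value is small.** Fix $Q\in\Omega$ and let $V=V_Q^*$, so that $\|V\|_\infty\le H+1$. Let $f$ be $D_V$ clipped to $[-1,1]$, and let $N=(-1-D_V)_+$. Then
$$\phi_{\rm TV}(D_V)=f-2N,\qquad D_V\ge f-N,\qquad0\le N\le2H+1.$$

Condition on the complete trajectories, so that only the offsets are random. Put $F_i=\langle\nu_i,f\rangle$ and $Y_i=\langle\nu_i,N\rangle$, with conditional means $\bar F_i$ and $\bar Y_i$. Then
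$$X_i(V)=(F_i-\bar F_i)+\big(\bar F_i-(1-\gamma)V(s_0^i)\big)-2Y_i.$$
By Lemma 3.2, $(1-\gamma)V(s_0^i)=\langle\bar\nu_i,D_V\rangle\ge\bar F_i-\bar Y_i$. So the middle term is at most $\bar Y_i$. It is also at most $1+(H+1)/H\le3$.

Let $b_i=\min(\bar Y_i,3)$ and $Y_i'=Y_ib_i/\bar Y_i$, with $Y_i'=0$ if $\bar Y_i=0$. Then $0\le Y_i'\le Y_i$, the conditional mean of $Y_i'$ is $b_i$, and
$$X_i(V)\le(F_i-\bar F_i)+(b_i-2Y_i').$$

We claim that $Y_i'\le9\kappa$.

- If $k\le H$, each offset has probability at least $\gamma^{H-1}/\kappa\ge1/(e\kappa)$. Hence $Y_i\le e\kappa\bar Y_i$, and $Y_i'\le3e\kappa$.
- If $k>H$, then $Y_i'\le2H+1\le3H\le5\kappa$.

Hoeffding's inequality and (3) now give, with probability at least $1-2e^{-x}$,
$$\frac1n\sum_iX_i(V)\le\sqrt{\frac{2x}n}+\frac{18\kappa x}{n}.$$
By covering and Lemma 3.2,
$$\mathcal J^*(\hat Q)\lesssim\sqrt{L/n}+\kappa L/n. \tag{4}$$

**Step 2: the optimal value bounds the gap.** For $(q,Q)\in\Omega^2$, define
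$$W_i(q,Q)=\langle\nu_i,\operatorname{clip}_{[-1,1]}R_q^{\pi_Q}\rangle-(1-\gamma)q(s_0^i,\pi_Q).$$
These variables are i.i.d. and lie in $[-2,2]$. By Hoeffding's inequality and covering, their average is within $C\sqrt{L/n}$ of its population value, uniformly on $\Omega^2$.

Let $r$ be realizable and take $q=\pm Q_r^{\hat\pi}\in\Omega$. Because the dynamics are deterministic, $R_q^{\hat\pi}=\pm r$ on every feasible transition. Both clipping and $\phi_{\rm TV}$ leave these values unchanged.

By Lemma 3.3, the population value at $(q,\hat Q)$ is thus $\pm\langle\rho_E-\rho_{\hat\pi},r\rangle$. The sample average differs from $\mathcal J(\hat\pi,q)$ only through the entropy terms, by at most $2/n$. Hence
$$\pm\langle\rho_E-\rho_{\hat\pi},r\rangle\le\mathcal J(\hat\pi,q)+C\sqrt{L/n}.$$
Lemma 3.1 and (4) complete the proof. ∎

### B.3 Proof of Theorem 4.2

By Taylor's theorem, there are $c_1,c_2>0$ such that
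$$x-c_2x^2\le\phi(x)\le x-c_1x^2\qquad\text{for }|x|\le3. \tag{5}$$

**Step 1: the optimal value is small.** Fix $Q\in\mathcal Q$ and let $V=V_Q^*$. Its values lie in $[-1,2]$, so $|D_V|\le3$. Put $m=\|D_V\|_\mu^2$. Lemma 3.2 and (5) give $\mathbb EX_i(V)\le-c_1m$.

Both $\nu_i$ and $\bar\nu_i$ are probability measures with mean $\mu$. By Jensen's inequality and Lemma 3.2,
$$\mathbb E\langle\nu_i,\phi(D_V)\rangle^2\le Cm,\qquad\mathbb E\big[(1-\gamma)V(s_0^i)\big]^2=\mathbb E\langle\bar\nu_i,D_V\rangle^2\le m.$$
Thus $\mathbb EX_i^2\le Cm$, and also $|X_i|\le C$. Bernstein's inequality gives, with probability at least $1-e^{-x}$,
$$\frac1n\sum_iX_i(V)\le-c_1m+C\sqrt{\frac{mx}n}+\frac{Cx}n\lesssim\frac xn.$$
By covering and Lemma 3.2, $\mathcal J^*(\hat Q)\lesssim L/n$.

**Step 2: the optimal value bounds every moment.** Fix $(q,Q)\in\mathcal Q^2$, and write $\pi=\pi_Q$ and $R=R_q^\pi$. Let
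$$W_i=\langle\nu_i,R-c_2R^2\rangle-(1-\gamma)q(s_0^i,\pi),\qquad v=\|R\|_\mu^2+\|q\|_\infty^2/H^2.$$
Then $|W_i|\le C$ and $\mathbb EW_i^2\le Cv$. Lemma 3.3 gives $\mathbb EW_i=G(\pi,q)-c_2\|R\|_\mu^2$. By (5), $\mathcal J(\pi,q)\ge\frac1n\sum_iW_i-C/n$.

Apply Bernstein's inequality, the bound $\sqrt{vx/n}\le v+x/n$, and covering. Uniformly in $(q,Q)$,
$$\mathcal J(\pi,q)\ge G(\pi,q)-Cv-CL/n.$$
Set $Q=\hat Q$ and use Lemma 3.1 and Step 1. For all $q\in\mathcal Q$,
$$G(\hat\pi,q)\lesssim\|R_q^{\hat\pi}\|_\mu^2+\|q\|_\infty^2/H^2+L/n. \tag{6}$$

Now let $q\in H\mathcal Q$ and $0<\lambda\le1/H$. Then $\pm\lambda q\in\mathcal Q$, so (6) gives
$$|G(\hat\pi,q)|\lesssim\lambda\big(1+\|R_q^{\hat\pi}\|_\mu^2\big)+\frac{L}{\lambda n}.$$
Choose $\lambda=\min\big\{1/H,\ \sqrt{L/(n(1+\|R_q^{\hat\pi}\|^2_\mu))}\big\}$. ∎

### B.4 Proof of Corollary 4.3

Take $q=Q_r^{\hat\pi}$ and $V=V_r^{\hat\pi}$. Then
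$$R_q^{\hat\pi}=r(s,a)-\gamma\big(V(s')-PV(s,a)\big).$$
The second term has conditional mean zero, so $\|R_q^{\hat\pi}\|_\mu^2\le1+\sigma^2$. Theorem 4.2 and Lemma 3.3 give the first claim.

For the tabular claim, enlarge the reward class to $\mathcal R=\{r\ge0:Q_r^{\hat\pi}\le H\}$. Let $\Gamma=\sup_{r\in\mathcal R}|\langle\rho_E-\rho_{\hat\pi},r\rangle|$, so that $\mathrm{Gap}(\hat\pi)\le\Gamma\le H$.

Fix $r\in\mathcal R$, define $q,V$ as above, and put $A=q-V$. Then $A\in H\mathcal Q$ and $R_A^{\hat\pi}=A$. Theorem 4.2 and Lemma 3.3 yield
$$|\langle\rho_E-\rho_{\hat\pi},r\rangle|\lesssim(1+\|A\|_\mu)\sqrt{L/n}+HL/n. \tag{7}$$

We bound $\|A\|_\mu$ by treating $A^2$ as a reward. From $q=r+\gamma PV$,
$$q^2=r(q+\gamma PV)+\gamma^2(PV)^2\le2Hr+\gamma P(V^2).$$
Averaging over $a\sim\hat\pi(\cdot|s)$ gives
$$(A^2)(s,\hat\pi)\le2Hr(s,\hat\pi)+\gamma\,(PV^2)(s,\hat\pi)-V(s)^2.$$
The discounted sum along $\hat\pi$ telescopes, so $V_{A^2}^{\hat\pi}\le2HV-V^2\le H^2$.

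It follows that $\langle\rho_{\hat\pi},A^2\rangle\le H$ and $Q^{\hat\pi}_{A^2}\le2H^2$. Hence $A^2/(2H)\in\mathcal R$, and $\|A\|_\mu^2\le H+2H\Gamma$. Taking the supremum in (7),
$$\Gamma\lesssim\sqrt{HL/n}+\sqrt{\Gamma HL/n}+HL/n.$$
Solving gives $\Gamma\lesssim\sqrt{HL/n}+HL/n$. ∎

## Appendix C: Proof of Theorem 4.4

In this appendix, constants may depend on the instance.

**The solution is small.** Write $V=V^*_{\hat Q}$, $h(s,a)=V(s)-\hat Q(s,a)\in[0,3]$, and $\hat r=D_V-h$. Thus $\hat r$ is the implicit reward. By (5) and Lemma 3.2,
$$-C/n\le\mathcal J^*(0)\le\mathcal J^*(\hat Q)\le\langle\hat\mu-\mu,D_V\rangle-\langle\hat\mu,h\rangle-c_1\langle\hat\mu,\hat r^2\rangle.$$

With probability tending to one, $\hat\mu\ge\mu/2$. Pointwise, $D_V^2\le2\hat r^2+6h$. The map $u\mapsto\|D_u\|_\mu$ is a norm on $\mathbb R^{\mathcal S}$, because $\mathbb E_\mu[D_u\mid s]=(I-\gamma P^{\pi_E})u(s)$ and every state has positive mass. These facts give
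$$c\big(\|V\|_\infty^2+\|h\|_\infty\big)\le O_p(n^{-1/2})\|V\|_\infty+C/n.$$
Therefore $V=O_p(n^{-1/2})$ and $h=O_p(1/n)$. In particular,
$$w=\phi'(\hat r)=1+\phi''(0)D_V+o_p(n^{-1/2}). \tag{8}$$

**Part 1.** With probability tending to one, $\hat Q$ is interior to $\Omega$. The gradient then vanishes:
$$\langle\hat\mu,wR_q^{\hat\pi}\rangle=(1-\gamma)\langle p_0,q(\cdot,\hat\pi)\rangle\qquad\text{for all }q.$$
Taking $q(s,a)=u(s)$ gives the flow equations
$$\langle\hat\mu,wD_u\rangle=(1-\gamma)\langle p_0,u\rangle=\langle\mu,D_u\rangle. \tag{9}$$
Subtracting (9) with $u=q(\cdot,\hat\pi)$ from the gradient condition gives
$$\langle\hat\mu,\ w\,(q(s,a)-q(s,\hat\pi))\rangle=0\qquad\text{for all }q. \tag{10}$$
For indicator functions $q$, this says that $\hat\pi(a|s)$ is the $w$-weighted frequency of $a$ at $s$.

**A linear expansion.** Let $g(s,a)$ satisfy $g(\cdot,\pi_E)=0$. Write $g=\psi+D_u$ with $\psi=\Pi g$. Since $\mathcal D$ contains the constants, $\langle\mu,\psi\rangle=0$. As $\langle\mu,g\rangle=0$, also $\langle\mu,D_u\rangle=0$.

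Part 1 and (8) give $\hat\pi-\pi_E=O_p(n^{-1/2})$, and so $g(\cdot,\hat\pi)=O_p(n^{-1/2})$. Using (10) and then (9),
$$\langle\mu,g(s,\hat\pi)\rangle=\langle\hat\mu,w\,g(s,\hat\pi)\rangle+O_p(1/n)=\langle\hat\mu,wg\rangle+O_p(1/n)=\langle\hat\mu,w\psi\rangle+O_p(1/n).$$
By orthogonality, $\langle\hat\mu,D_V\psi\rangle=\langle\hat\mu-\mu,D_V\psi\rangle=O_p(1/n)$. Substituting (8),
$$\mathbb E_{s\sim\rho_E}\,g(s,\hat\pi)=\langle\hat\mu,\Pi g\rangle+o_p(n^{-1/2}). \tag{11}$$
BC satisfies (10) with $w=1$, so it obeys (11) with $g$ in place of $\Pi g$.

**Part 2.** Take $g(s,a)=\mathbf 1\{s=x\}(\mathbf 1\{a=b\}-\pi_E(b|x))/\rho_E(x)$. The left side of (11) is then $\hat\pi(b|x)-\pi_E(b|x)$.

Consider the transition laws near $\mu$ that have the same support and arise from some dynamics and policy with initial law $p_0$. These are exactly the laws $\mu(1+\xi)$ with small $\xi\in\mathcal D^\perp$. Indeed, every such law satisfies the flow equations, which say that $\xi\perp\mathcal D$. Conversely, a law satisfying them is generated by its own conditional policy and dynamics, because the flow equations determine the state marginal uniquely.

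The tangent space is therefore $\mathcal D^\perp$. The derivative of $\pi_E(b|x)$ in a direction $\xi\in\mathcal D^\perp$ is $\langle\mu,g\xi\rangle=\langle\mu,(\Pi g)\xi\rangle$.

An asymptotically linear estimator whose influence function lies in the tangent space and represents the derivative of the target is regular and efficient [18, Lemma 25.23]. By (11), this applies to $\hat\pi$.

**Part 3.** The performance difference lemma gives
$$\langle\rho_{\hat\pi}-\rho_E,r\rangle=\mathbb E_{s\sim\rho_{\hat\pi}}A_r(s,\hat\pi)=\mathbb E_{s\sim\rho_E}A_r(s,\hat\pi)+O_p(1/n).$$
The same holds for BC. The two limits follow from (11) and the central limit theorem.

The functions $A_r$ span all $g$ with $g(\cdot,\pi_E)=0$, since $r=\frac12+tg$ has advantage $tg$. So the variances agree for all $r$ exactly when
$$0=\langle\mu,gD_u\rangle=-\gamma\,\mathbb E_{\rho_E}[g\cdot Pu]$$
for all such $g$ and all $u$. This holds exactly when $Pu(s,a)$ is independent of $a$ for every $u$. ∎

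## Appendix D: Proof of Theorem 7.1

**A common reduction.** We use Assouad's method on $K$ forks. The states are $x_j$ and the absorbing states $(j,+1)$ and $(j,-1)$, for $1\le j\le K$. The actions are $\pm1$, and instances are indexed by $v\in\{\pm1\}^K$. Each family below has three properties:

- $p_0(x_j)=m/K$.
- The expert's action at $x_j$ has mean $\eta v_j$. Elsewhere the expert plays $+1$.
- From $x_j$ the process moves to some $(j,b)$. The mean of $b$ is affine in the action, with slope $\pm\theta$.

Let $y_j$ be the mean first action of the learned policy at $x_j$. Consider the occupancy of $(j,+1)$ minus that of $(j,-1)$. Its values under the learner and the expert differ by $\gamma m\theta|y_j-\eta v_j|/K$. Hence
$$\mathrm{Gap}\ge\frac{\gamma m\theta}{2K}\sum_j|y_j-\eta v_j|.$$

Suppose that flipping any one coordinate of $v$ changes the law of the data by at most $1/2$ in total variation. Since $|y-\eta|+|y+\eta|\ge2\eta$, the average over $v$ of $\mathbb E_v|y_j-\eta v_j|$ is at least $\eta/2$. Some instance therefore has
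$$\mathbb E\,\mathrm{Gap}\ge\gamma m\theta\eta/4. \tag{12}$$

By Pinsker's inequality, it suffices that the KL divergence per demonstration is at most $1/(2n)$. Two random signs with means $\eta$ and $-\eta$ have divergence $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$ when $\eta\le1/2$. Recall that $\Pr(U=0)=1/\kappa$. We have $\theta=1$ except in part (d).

**Part (a), first term.** Let $m=1$, and let action $a$ lead to $(j,a)$. Even a complete trajectory has divergence at most $4\eta^2/K$. Take $\eta=\min\{1/2,\sqrt{K/(8n)}\}$ in (12).

**Part (a), second term.** Let $\eta=1$, and let action $a$ lead to $(j,v_ja)$. Put the remaining initial mass $1-m$ on $(1,+1)$. From $x_j$ the expert always reaches $(j,+1)$.

The data under two instances differing at $j$ can be coupled to agree unless some demonstration starts at $x_j$ and has $U=0$. This event has probability at most $nm/(K\kappa)$. Take $m=\min\{1,K\kappa/(2n)\}$. The larger of the two bounds proves (a).

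**Part (b).** Let $m=1/2$, let action $a$ lead to $(j,a)$, and set
$$p_0(j,b)=\frac{1-b\eta v_j}{4K}.$$
Then $s_1$ is uniform over the absorbing states for every $v$. When $U\ge1$, the retained transitions are determined by $s_1$, so their law does not depend on $v$. When $U=0$, the divergence is at most $4\eta^2/K$.

The divergence per demonstration is thus at most $4\eta^2/(K\kappa)$. Take $\eta=\min\{1/2,\sqrt{K\kappa/(8n)}\}$.

**Part (c).** Let $m=1$, and let action $a$ lead to $(j,v_ja)$. The sign of the expert's absorbing state has mean $\eta$ for every $v$. So observations with $U\ge1$ carry no information about $v$. When $U=0$, the learner sees only the start state and the action.

The divergence per demonstration is at most $4\eta^2/(KH)$. Take $\eta=\min\{1/2,\sqrt{KH/(8n)}\}$.

**Part (d).** Assume $\sigma>0$. Let $m=1$ and $\beta=\sigma^2/(2H)\le1/2$. With probability $1-\beta$, action $a$ at $x_j$ leads to $(j,a)$. Otherwise it leads to $(j,b)$, where $b$ is an independent sign with mean $-\eta'v_j$ and $\eta'=(1-\beta)\eta/\beta$. We require $\eta\le\beta/2$, so that $\eta'\le1/2$. Here $\theta=1-\beta\ge1/2$.

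At $x_j$, any value function has next-state variance at most $\beta H^2$. These states have total occupancy $1/H$. So the transition noise is at most $\beta H\le\sigma^2$.

Under the expert, the absorbing sign has mean zero for every $v$. Demonstrations with $U\ge1$ are therefore uninformative. When $U=0$, reveal in addition whether the noisy branch was taken. The divergence per demonstration is then at most
$$\frac{4\eta^2+4\beta\eta'^2}{K\kappa}\le\frac{8\eta^2}{\beta K\kappa}.$$
Take $\eta=\min\{\beta/2,\sqrt{\beta K\kappa/(16n)}\}$.

If the second term is the minimum, (12) proves the claim. Otherwise $\beta\le K\kappa/(4n)$, so $\sqrt{\beta K\kappa/n}\le K\kappa/(2n)$. The claim then follows from part (a), whose instances have no transition noise. ∎
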